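\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{Ensemble Kalman Sampling With Noisy Likelihoods:\\ Sharp Averaging Rates and a Critical Ensemble Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
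\maketitle

\begin{abstract}
Forward models in Bayesian calibration are often accessible only through evaluations polluted by rapid fluctuations of order one. Dunbar, Duncan, Stuart and Wolfram argued, by a formal expansion for periodic fluctuations of lengthscale $\eps$, that the mean field ensemble Kalman sampler (EKS) ignores them as $\eps\to0$. We prove an error bound, linear in a negative norm of the fluctuation, which requires neither periodicity nor small amplitude. In the periodic case it gives the rate $\eps$, which is sharp. It holds uniformly in time when the noise-free dynamics are stable, and in particular for nearly linear models. For $N$ particles in dimension $d$ we prove a pathwise bound, uniform in $N$, and find that the limit is not the noise-free sampler: the ensemble is contracted at rate $\kappa/N$, where $\kappa$ is the variance of the fluctuations in units of the observational noise. The limiting ensemble degenerates if $N\le d+\kappa$. For linear models this threshold is exact, and above it the posterior covariance is underestimated by exactly the factor $1-\kappa/N$. Finally we give a correction, needing no further model evaluations and no knowledge of $\kappa$, which removes both effects from the limit.
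\end{abstract}

\section{Introduction}

This paper asks how much of a rapidly fluctuating model error is felt by the ensemble Kalman sampler. The answer is that infinitely many particles feel only its local mean, whereas finitely many also feel its variance, which can make the method fail. Subsection \ref{ssec:set} fixes the problem, Subsection \ref{ssec:lit} describes related work, and Subsection \ref{ssec:con} lists the results.

\subsection{The Setting}\label{ssec:set}

An unknown $x\in\R^d$ with prior $\cN(m,\Sigma)$ is observed through $y=G_0(x)+\xi\in\R^K$, where $\xi\sim\cN(0,\Gamma)$ and $\Sigma,\Gamma$ are positive-definite. Multiplying data and model by $\Gamma^{-1/2}$, we take $\Gamma=I$. The posterior is\footnote{We write $|\cdot|$ for the Euclidean and Frobenius norms, $|x|_B^2=x\cdot B^{-1}x$, $\jb{x}=(1+|x|^2)^{1/2}$, and $W_2$ for the quadratic Wasserstein distance.}
\[
\pi_0\propto e^{-V_0},\qquad V_0(x)=\tfrac12|y-G_0(x)|^2+\tfrac12|x-m|_\Sigma^2 .
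\]
When $G_0$ is affine we write $\pi_0=\cN(m_*,B_*)$. The algorithm can evaluate only $G=G_0+g$, where $g$ is bounded and oscillatory. The case studied in \cite{DDSW} is $g(x)=G_1(x/\eps)$, with $G_1$ periodic, $C^1$ and of mean zero.

For a probability measure $\mu$ with mean $\bar x(\mu)$ and covariance $C(\mu)$, put
\begin{gather*}
D_G(\mu)=\int\bigl(x-\bar x(\mu)\bigr)G(x)^\top\mu(dx),\\
b_G(x,\mu)=-D_G(\mu)\bigl(G(x)-y\bigr)-C(\mu)\Sigma^{-1}(x-m).
\end{gather*}
Consider $N\ge d+1$ particles with empirical measure $\mu_t$, mean $\bar X_t$ and covariance $C_t$, driven by independent standard Brownian motions:
\begin{equation}\label{eq:N}
dX^i_t=b_G(X_t^i,\mu_t)\,dt+\frac cN(X^i_t-\bar X_t)\,dt+\sqrt{2C_t}\,dW^i_t .
\end{equation}
We call this system $\mathrm{EKS}(G,c)$. The EKS itself has $c=d+1$. The mean field equation is
\begin{equation}\label{eq:MF}
dx_t=b_G(x_t,\rho_t)\,dt+\sqrt{2C(\rho_t)}\,dW_t,\qquad \rho_t=\mathrm{Law}(x_t).
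\end{equation}
The state space of \eqref{eq:N} is the open set $\cO\subset\R^{Nd}$ of ensembles with invertible covariance. It is exhausted by the compact sets $\cO_R$ on which the empirical measure satisfies $\rr\le R$, where
\[
\rr(\mu)=|\bar x(\mu)|+\tr C(\mu)+|C(\mu)^{-1}| .
\]

\begin{assumption}\label{a:1}
The maps $G_0$ and $g$ are globally Lipschitz, and $|g|\le M$. The initial measure $\mu$ satisfies $\int|x|^8d\mu\le R_0$ and $C(\mu)\succeq R_0^{-1}I$. Here $\mu$ is $\rho_0$ for \eqref{eq:MF}, and the empirical measure of a deterministic initial ensemble for \eqref{eq:N}.
\end{assumption}

Lipschitz continuity of $g$ serves only to make the equations well posed (Lemma \ref{l:apriori}). Constants, including those implied by $\lesssim$, may depend on $d,K,G_0,y,m,\Sigma,M,R_0$ and on the time horizon $T$, where there is one. They do not otherwise depend on $g$, and in particular not on $\Lip(g)$. They do not depend on $N$ unless we say so.

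We measure fluctuations by means of the heat semigroup $P_s=e^{s\Delta}$:
\begin{equation}\label{eq:norm}
\|g\|_*=\int_0^1\sup_{x\in\R^d}\frac{|P_sg(x)|}{\jb{x}}\,\frac{ds}{\sqrt s}.
\end{equation}
This is a weighted form of the Besov norm $B^{-1}_{\infty,1}$. It is small when the local averages of $g$ are small, even if $g$ is not.

\subsection{Literature Review}\label{ssec:lit}

The EKS was introduced in \cite{GHLS}. The value $c=d+1$, which makes $\pi_0^{\otimes N}$ invariant for affine noise-free models, was found in \cite{NR,GNR}. For such models, convergence of the mean field equation to equilibrium is studied in \cite{GHLS,CV} and the limit $N\to\infty$ in \cite{DL}. For the gradient-based variant, nondegeneracy and ergodicity are proved in \cite{GNR}, geometric ergodicity in \cite{TC}, and sharp propagation of chaos in \cite{V}. These results rely on linearity or on bounds for derivatives of the potential, so they give no information uniform in $\eps$. The multiscale analysis of ensemble Kalman inversion in \cite{AGZ} concerns forward maps whose values converge as $\eps\to0$, which ours do not.

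The closest work is that of Dunbar, Duncan, Stuart and Wolfram \cite{DDSW}. Their Formal Perturbation Result 3.1 says that, for periodic noise, the leading term in an expansion of the law of \eqref{eq:MF} solves the equation with $g=0$. They leave a proof open, and identify lower bounds on the covariance as the obstacle. They also anticipate similar results for random noise and for finite ensembles. We know of no subsequent proof.

General theory for multiscale mean field equations includes \cite{BS}, which obtains weak order $\eps$ on bounded time intervals for smooth, globally Lipschitz coefficients with uniformly elliptic fast and limiting dynamics. Stability of uniformly elliptic equations with respect to negative Sobolev norms of the drift is proved in \cite{GL}. Neither result covers the EKS, whose drift is cubic and whose diffusion can degenerate. We do borrow their methods. Oscillatory integrals are estimated by applying It\^o's formula to a corrector, as in \cite{GL} and classical averaging \cite{PS}, and a corrector in two copies of the state appears in \cite{BS}. The use of $\log\det C$ to rule out degeneracy comes from \cite{GNR}. Deducing time-uniform bounds from finite time bounds and stability is also a familiar strategy; see \cite{CDGOS} in the context of averaging.

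In filtering it is well known that updating a particle with a gain computed from that same particle reduces the spread, an effect called inbreeding \cite{HM,SB}, and that inflation can compensate \cite{RBC}. The contraction found below is an effect of this kind. The equally spaced exponents in Theorem \ref{t:crit} are, up to a shift and scaling, those of Brownian motion on positive-definite matrices \cite{NRW}.

\subsection{Our Contributions}\label{ssec:con}

\begin{itemize}
\item We prove that the noise changes the solution of \eqref{eq:MF} by $O(\|g\|_*)$. For Lipschitz $G_0$ this establishes the formal result of \cite{DDSW} with the sharp rate $\eps$, and extends it to random and arbitrary weakly vanishing noise (Theorem \ref{t:mf}, Proposition \ref{p:sharp}).
\item We make the bound uniform in time under a stability condition on the noise-free flow, which we verify for nearly affine models (Theorem \ref{t:unif}, Proposition \ref{p:near}).
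\item We identify the limit of the finite ensemble as $\mathrm{EKS}(G_0,d+1-\kappa)$, where $\kappa$ is the mean of $|g|^2$, with an error bound uniform in $N$ (Theorem \ref{t:N}).
\item We show that the sampler degenerates when $N\le d+\kappa$, and compute the limiting equilibrium above this threshold for affine models (Theorem \ref{t:crit}).
\item We construct a corrected sampler whose limit does not depend on the noise, for every $N\ge d+2$ (Theorem \ref{t:corr}).
\end{itemize}

Section \ref{sec:ex} gives examples. Sections \ref{sec:mf} and \ref{sec:N} treat infinite and finite ensembles, Section \ref{sec:corr} presents the correction, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Motivating Examples}\label{sec:ex}

The following proposition, proved in Appendix \ref{A:norm}, converts bounds in the norm \eqref{eq:norm} into statements about the usual models of noise.

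\begin{proposition}\label{p:ex}
Let $|g_\eps|\le M$ for $0<\eps\le\frac12$.
\begin{enumerate}
\item[(a)] As $\eps\to0$, $\|g_\eps\|_*\to0$ if and only if $g_\eps\rightharpoonup0$ weak-$*$ in $L^\infty$.
\item[(b)] If $g_\eps=G_1(\cdot/\eps)$, with $G_1$ $1$-periodic and of mean zero, then $\|g_\eps\|_*\lesssim\eps$.
\item[(c)] If $g_\eps=G_1(\cdot/\eps)$, with $G_1$ a centred random field whose restrictions to sets at distance greater than $1$ are independent, then $\E\|g_\eps\|_*\lesssim\eps^{\min(d,2)/2}|\log\eps|^{3/2}$.
\end{enumerate}
\end{proposition}

By the ergodic theorem, (a) applies to almost every realization of a rescaled bounded, centred, stationary ergodic field. In the periodic and stationary cases the proposition also applies to $|g_\eps|^2-\kappa$, where $\kappa$ is the mean of $|G_1|^2$. In the original units, $\kappa$ is the mean of $|G_1|_\Gamma^2$.

Here is the intuition for the role of $\kappa$. The drift of particle $i$ contains the term
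\[
-\frac1N\sum_{n=1}^N\bigl(g(X^n)\cdot g(X^i)\bigr)(X^n-\bar X).
\]
Distinct particles have independent Brownian motions, so the summands with $n\ne i$ should average to zero. The summand with $n=i$ contains a square, and should leave $-\kappa N^{-1}(X^i-\bar X)$. This need not be small. If the fluctuations are comparable to the observational noise, $\kappa$ is of the order of the data dimension $K$.

\section{Mean Field Sampling}\label{sec:mf}

Throughout this section $x_t$ solves \eqref{eq:MF}, and $x^0_t$, with law $\rho_t^0$, solves the same equation with $G_0$ in place of $G$. The two have the same initial condition and Brownian motion. Subsection \ref{ssec:mf1} compares them on bounded intervals and Subsection \ref{ssec:mf2} for all time.

\subsection{The Small $\eps$ Limit}\label{ssec:mf1}

The next two results are proved in Appendix \ref{A:ms}.

\begin{theorem}\label{t:mf}
Under Assumption \ref{a:1}, for every $T>0$,
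\[
\sup_{t\le T}W_2(\rho_t,\rho^0_t)\le\Bigl(\E\sup_{t\le T}|x_t-x_t^0|^2\Bigr)^{1/2}\lesssim\|g\|_* .
\]
\end{theorem}

For periodic noise the error is thus $O(\eps)$. This order cannot be improved, even for the mean.

\begin{proposition}\label{p:sharp}
Let $d=K=2$, $G_0(x)=x$, $y=m=0$, $\Sigma=I$ and $\rho_0=\pi_0=\cN(0,\frac12I)$. Let $g(x)=(\cos(x_1/\eps),\sin(x_1/\eps))$. Then $\rho_t^0=\pi_0$, whereas for each $t>0$
\[
\lim_{\eps\to0}\eps^{-1}\bar x(\rho_t)=\bigl(0,\tfrac14(1-e^{-t})\bigr).
\]
\end{proposition}

\subsection{Long Time Behaviour}\label{ssec:mf2}

Let $\Phi_t$ be the flow on probability measures defined by the noise-free equation, so that $\rho^0_t=\Phi_t\rho_0$. The following condition does not involve $g$.

\begin{assumption}\label{a:2}
There are $T_0,R,\lambda,\alpha>0$ and a positive-definite matrix $B$ such that, for all $t\ge T_0$:
\begin{enumerate}
\item[(a)] $\rr(\rho^0_t)\le R$;
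\item[(b)] $x\cdot B^{-1}b_{G_0}(x,\rho_t^0)\le R-\lambda|x|_B^2$ for all $x$;
\item[(c)] $W_2(\Phi_{T_0}\mu,\rho^0_{t+T_0})\le\frac12W_2(\mu,\rho_t^0)$ whenever $W_2(\mu,\rho^0_t)\le\alpha$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:unif}
Under Assumptions \ref{a:1} and \ref{a:2} there are $\delta_0,\Lambda>0$, depending also on the constants in Assumption \ref{a:2}, such that
\[
\sup_{t\ge0}W_2(\rho_t,\rho_t^0)\le\Lambda\|g\|_*\qquad\text{whenever }\|g\|_*\le\delta_0 .
\]
\end{theorem}

\begin{proposition}\label{p:near}
Let $G_0(x)=Ax+a+h(x)$. There is $\eta_0>0$, depending only on $A,a,y,m,\Sigma$, such that if $|h(0)|+\Lip(h)\le\eta_0$, then Assumption \ref{a:2} holds for every $\rho_0$ allowed by Assumption \ref{a:1}. If $h=0$, then $W_2(\rho_t^0,\pi_0)\to0$ exponentially.
\end{proposition}

Both are proved in Appendix \ref{A:long}. The final assertion of the proposition is known \cite{CV}.

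\begin{remark}\leavevmode
\begin{itemize}
\item The amplitude $M$ is arbitrary. For affine $G_0$, periodic noise of any size and small $\eps$, we obtain $\limsup_{t\to\infty}W_2(\rho_t,\pi_0)\lesssim\eps$.
\item For small $\|g\|_*$, Theorem \ref{t:unif} bounds $C(\rho_t)$ from below, uniformly in both $t$ and $g$.
\end{itemize}
\end{remark}

\section{Finite Ensemble Sampling}\label{sec:N}

We now turn to the particle system. Subsection \ref{ssec:N1} identifies its limit, and Subsection \ref{ssec:N2} determines how many particles that limit needs.

\subsection{The Small $\eps$ Limit}\label{ssec:N1}

Let $X$ solve $\mathrm{EKS}(G,d+1)$. Given $\kappa\in[0,M^2]$, let $\hat X$ solve
\begin{equation}\label{eq:eff}
d\hat X^i_t=b_{G_0}(\hat X^i_t,\hat\mu_t)\,dt+\frac{d+1-\kappa}{N}\bigl(\hat X^i_t-\bar x(\hat\mu_t)\bigr)\,dt+\sqrt{2\hat C_t}\,dW^i_t ,
\end{equation}
with the same initial ensemble and Brownian motions. Here $\hat\mu_t$ and $\hat C_t$ are its empirical measure and covariance. The following is proved in Appendix \ref{A:ms}.

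\begin{theorem}\label{t:N}
Let Assumption \ref{a:1} hold. For every $T>0$ and $p\in(0,1)$ there is $\Lambda$, independent of $N\ge d+1$, $g$ and $\kappa\in[0,M^2]$, such that with probability at least $1-p$
\begin{equation}\label{eq:Nbound}
\Bigl(\frac1N\sum_{i=1}^N\sup_{t\le T}|X^i_t-\hat X^i_t|^2\Bigr)^{1/2}\le\Lambda\Bigl(\|g\|_*+\frac1N\bigl\||g|^2-\kappa\bigr\|_*\Bigr).
\end{equation}
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item For periodic noise and $\kappa=\int_{\mathbb T^d}|G_1|^2$ the right side is $O(\eps)$, uniformly in $N$. So the finite ensemble has a limit, as anticipated in \cite{DDSW}, but that limit is the noise-free EKS only if $G_1\equiv0$.
\item The choice $\kappa=0$ shows that the distance to the noise-free EKS is $O(\|g\|_*+N^{-1})$ in probability. It vanishes as $\eps\to0$ and $N\to\infty$, at any relative speed.
\end{itemize}
\end{remark}

\subsection{The Critical Ensemble Size}\label{ssec:N2}

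Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of a covariance matrix. The next theorem is proved in Appendix \ref{A:long}. Parts (a) and (c) concern the limit \eqref{eq:eff}, and part (b) the noisy sampler itself.

\begin{theorem}\label{t:crit}
Let Assumption \ref{a:1} hold, and fix $N\ge d+1$ and $\kappa\in[0,M^2]$.
\begin{enumerate}
\item[(a)] Almost surely, for $j=1,\dots,d$,
\[
\limsup_{t\to\infty}\frac1t\log\lambda_j(\hat C_t)\le\gamma_j:=\frac2N(N+d-\kappa-2j).
\]
In particular $\lambda_d(\hat C_t)\to0$ exponentially if $N<d+\kappa$, and $\hat C_t\to0$ exponentially if $N<\kappa+2-d$.
\item[(b)] Let $N\le d+\kappa$. Let $X^\eps$ solve $\mathrm{EKS}(G_0+g_\eps,d+1)$, where $g_\eps\rightharpoonup0$ and $|g_\eps|^2\rightharpoonup\kappa$ weak-$*$. Then, for every $R$,
\[
\lim_{T\to\infty}\limsup_{\eps\to0}\ \sup_{X_0\in\cO,\ t\ge0}\ \frac1T\int_t^{t+T}\PP(X^\eps_s\in\cO_R)\,ds=0 .
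\]
In particular, any invariant probability measures $\nu_\eps$ of $X^\eps$ satisfy $\nu_\eps(\cO_R)\to0$.
\item[(c)] Let $G_0$ be affine, $N>d+\kappa$ and $N\ge d+2$. Then the law of $\hat X_t$ converges in total variation to
\[
\nu\propto(\det C)^{-\kappa/2}\,\pi_0^{\otimes N}.
\]
Under $\nu$ each particle has mean $m_*$ and covariance $(1-\kappa/N)B_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
The linear experiment in \cite[Section 6.1]{DDSW} has $d=2$, $\Gamma=0.05I$ and $G_1(z)=(\sin2\pi z_1,\sin2\pi z_2)$, so $\kappa=20$. For the $1000$ particles used there, the limiting covariance is too small by $2\%$. For $40$ particles it is too small by half, and for $22$ or fewer the ensemble degenerates.
\end{remark}

\section{A Noise-Corrected Sampler}\label{sec:corr}

Equation \eqref{eq:eff} suggests raising $c$ by $\kappa$. Although $\kappa$ is unknown, it can be estimated from evaluations which the sampler has already made. For $N\ge d+2$ and $X\in\cO$ define the residual variance of linear regression,
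\[
\hat\kappa_G(X)=\frac1{N-d-1}\min_{A,a}\sum_{n=1}^N|G(X^n)-AX^n-a|^2 .
\]
The \emph{corrected sampler} for $G$ is \eqref{eq:N} with $c=d+1+\hat\kappa_G(X_t)$. It uses no derivatives, and for affine $G$ it is the EKS. The following is proved in Appendix \ref{A:ms}.

\begin{theorem}\label{t:corr}
Let Assumption \ref{a:1} hold, let $N\ge d+2$, and let $G_0$ be the sum of an affine map and a bounded map. Let $X$ and $X^0$ be the corrected samplers for $G$ and $G_0$, with the same initial ensemble and Brownian motions. For $T>0$ and $p\in(0,1)$ there is $\Lambda$, which may depend on $N$, such that for every $\kappa\in[0,M^2]$, with probability at least $1-p$,
\[
\sup_{t\le T}|X_t-X^0_t|\le\Lambda\Bigl(\|g\|_*+\bigl\||g|^2-\kappa\bigr\|_*\Bigr).
\]
\end{theorem}

For affine $G_0$ the process $X^0$ is the noise-free EKS, whose law tends to $\pi_0^{\otimes N}$ (\cite{GNR}, or Theorem \ref{t:crit}(c) with $\kappa=0$). Thus, letting $\eps\to0$ and then $t\to\infty$, the corrected sampler recovers the exact posterior with $d+2$ particles, however large $\kappa$ is.

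\section{Conclusions}\label{sec:conc}

The mean field EKS responds to a bounded model error only through a negative norm, and a finite ensemble responds also to its square. The first fact gives a rigorous and quantitative form to the robustness observed in \cite{DDSW}. The second limits that robustness: the sampler needs more than $d+\kappa$ particles unless it is corrected.

Some questions remain. We assume that $G_0$ is globally Lipschitz, a growth condition not imposed in the formal calculation of \cite{DDSW}. For finite ensembles above the threshold, and for the corrected sampler, we let $\eps\to0$ before $t\to\infty$, and we have not shown that these limits commute. We do not treat time discretization, or the homogenization of the gradient-based sampler derived formally in \cite[Section 4]{DDSW}.

\appendix

\section{Estimates For Oscillatory Functions}\label{A:norm}

For a function $f$ on $\R^n$ and $k\in\{1,2\}$ put
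\[
|f|_k=\sup_z\jb{z}^{-k}|f(z)|,\qquad\|f\|_{*,k}=\int_0^1s^{-1/2}|P_sf|_k\,ds,
\]
so that $\|\cdot\|_*=\|\cdot\|_{*,1}$. Let $p_s$ be the kernel of $P_s$. For a positive-definite matrix $S$, let $P^S_s$ be convolution with $\cN(0,2sS)$, so that $\partial_sP_s^Sf=S:\nabla^2P^S_sf$.

\begin{lemma}\label{l:norm}
\begin{enumerate}
\item[(i)] Let $|f|_k<\infty$, $0<s\le1$, $R^{-1}I\preceq S\preceq RI$ and $j,l\in\{0,1,2\}$. Then, with constants depending on $R$,
\[
|\nabla^j\partial_S^lP^S_sf|_k\lesssim s^{-j/2}|P_{s/(2R)}f|_k,\qquad |P_sf|_k\lesssim s^{-1/2}\|f\|_{*,k}.
\]
\item[(ii)] The function $(x',x)\mapsto g(x')\cdot v(x)$ on $\R^{2d}$ has $\|\cdot\|_{*,2}$ norm $\lesssim|v|_1\|g\|_*$.
\item[(iii)] If $u$ is scalar and Lipschitz, then $\|ug\|_{*,2}\lesssim(|u(0)|+\Lip(u))\|g\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $P^S_s=P_s^{S-I/(2R)}P_{s/(2R)}$. The kernel of the first factor is $s^{-n/2}\chi_S(z/\sqrt s)$, where $\chi_S$ is a Gaussian density. Its derivatives in $z$ and $S$ are integrable against $\jb{z}^2$, uniformly in $S$. Since $\jb{z-w}\le\sqrt2\jb{z}\jb{w}$, the first bound follows. In the same way $|P_sf|_k\lesssim|P_rf|_k$ for $0\le r\le s$. Integrating this against $r^{-1/2}dr$ on $(0,s)$ gives the second.

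(ii) The heat semigroup maps this function to $P_sg(x')\cdot P_sv(x)$, and $|P_sv|_1\lesssim|v|_1$.

(iii) Take $g$ scalar. As distributions, $g=P_1g-\nabla\cdot\psi$ with $\psi=\int_0^1\nabla P_rg\,dr$, and $|P_1g|_1+|\psi|_1\lesssim\|g\|_*$ by (i). With $\zeta(w)=p_s(x-w)(u(w)-u(x))$, it follows that
\[
|P_s(ug)(x)-u(x)P_sg(x)|=\Bigl|\int(\zeta P_1g+\nabla\zeta\cdot\psi)\,dw\Bigr|\lesssim\Lip(u)\jb{x}\|g\|_* .
\]
Here we used $|\nabla\zeta|\le\Lip(u)\bigl(p_s(x-w)+|x-w||\nabla p_s(x-w)|\bigr)$. Divide by $\jb{x}^2$, take the supremum, and integrate against $s^{-1/2}ds$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ex}]
(a) Let $g_\eps\rightharpoonup0$. For fixed $s$ the functions $P_sg_\eps$ are bounded by $M$, are equi-Lipschitz, and tend to zero pointwise. Hence $|P_sg_\eps|_1\to0$, and dominated convergence applies. Conversely, if $\|g_\eps\|_*\to0$, Lemma \ref{l:norm}(i) gives $\int g_\eps P_s\varphi\to0$ for $\varphi\in C_c$ and $s\in(0,1]$. Such functions $P_s\varphi$ are dense in $L^1$.

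(b) The heat kernel on the torus converges exponentially to $1$, so $|P_sg_\eps|\lesssim e^{-4\pi^2s/\eps^2}$. Now integrate.

(c) The range $s\le\eps^2$ contributes at most $2M\eps$. For $s\ge\eps^2$, split the integral $P_sg_\eps(x)$ over the cubes of a grid of side $\eps$. The pieces form $3^d$ families of independent centred variables. The squares of their deterministic bounds sum to at most $M^2\eps^d\int p_s^2\lesssim\sigma^2$, where $\sigma=(\eps^2/s)^{d/4}$. By Hoeffding's inequality, $P_sg_\eps(x)$ is sub-Gaussian with parameter $O(\sigma)$.

Take a net of spacing $\eps^{d+1}$ in the ball of radius $\eps^{-d}$. As $\Lip(P_sg_\eps)\lesssim\eps^{-1}$, the quantity $|P_sg_\eps|_1$ exceeds the maximum of $|P_sg_\eps|$ on the net by at most $O(\eps^d)=O(\sigma)$. The net has size polynomial in $1/\eps$, so $\E|P_sg_\eps|_1\lesssim\sigma|\log\eps|^{1/2}$. Integrate against $s^{-1/2}ds$ on $(\eps^2,1)$.
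\end{proof}

The next lemma is the averaging estimate. For an It\^o process $U$, we write $\beta^U$ for its drift and $|\sigma^U|^2$ for the rate of its total quadratic variation.

\begin{lemma}\label{l:avg}
Let $\tau\le T$ be a stopping time. Let $Z_t\in\R^n$, $a_t\in\R^d$ and the symmetric matrix $S_t$ be It\^o processes, and let $Z$ have covariation matrix $2S_t\,dt$. Suppose that on $[0,\tau]$, for a constant $R$ and a random variable $\Theta$,
\[
R^{-1}I\preceq S\preceq RI,\qquad|\beta^S|+|\sigma^S|\le R,\qquad\jb{Z}+|\beta^Z|+|a|+|\beta^a|+|\sigma^a|\le\Theta .
\]
Then every continuous $F:\R^n\to\R$ with $|F|_2<\infty$ satisfies
\[
\E\sup_{t\le\tau}\Bigl|\int_0^ta_sF(Z_s)\,ds\Bigr|^2\lesssim\|F\|_{*,2}^2\,\E\Theta^8,
\]
with a constant depending only on $n,d,R,T$.
\end{lemma}

\begin{proof}
For $0<\eta<1$ let $\phi(z,S)=\int_\eta^1P^S_sF(z)\,ds$. This function is smooth, and $S:\nabla^2\phi=P_1^SF-P_\eta^SF$. By Lemma \ref{l:norm}(i), each of
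\[
\phi,\quad\nabla\phi,\quad\partial_S\phi,\quad\partial^2_S\phi,\quad\nabla\partial_S\phi,\quad P^S_1F
\]
is $\lesssim\|F\|_{*,2}\jb{z}^2$, uniformly in $\eta$. In It\^o's formula for $a_t\phi(Z_t,S_t)$, the only term with two derivatives in $z$ is $a\,S:\nabla^2\phi\,dt$. Therefore
\[
\int_0^ta_sP^{S_s}_\eta F(Z_s)\,ds=a_0\phi(Z_0,S_0)-a_t\phi(Z_t,S_t)+U_t,
\]
where $U_0=0$, and the boundary terms, $|\beta^U|$ and $|\sigma^U|$ are all $\lesssim\|F\|_{*,2}\Theta^4$. Doob's inequality gives the claimed bound for the left side. As $\eta\to0$, the left side converges almost surely, uniformly on $[0,\tau]$, to $\int_0^taF(Z)\,ds$, by dominated convergence. Fatou's lemma concludes the proof.
\end{proof}

\section{Bounds On The Covariance}\label{A:cov}

We first record a Lipschitz estimate. If $\rr(\mu),\rr(\mu')\le R$ then, with constants depending on $R$,
\begin{equation}\label{eq:lip}
\begin{gathered}
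|b_{G_0}(x,\mu)-b_{G_0}(x',\mu')|\lesssim|x-x'|+\jb{x'}W_2(\mu,\mu'),\\
|\bar x(\mu)-\bar x(\mu')|+\bigl|\sqrt{C(\mu)}-\sqrt{C(\mu')}\bigr|\lesssim W_2(\mu,\mu').
\end{gathered}
\end{equation}
Indeed, $C$ and $D_{G_0}$ are Lipschitz in $W_2$ on this set, by bilinearity of the covariance and Cauchy--Schwarz. Moreover $|\sqrt C-\sqrt{C'}|\le|C-C'|/(2\sqrt\ell)$ when $C,C'\succeq\ell I$.

Now consider \eqref{eq:N}, and write $Y^i=X^i-\bar X$ and $D=D_G(\mu_t)$. It\^o's formula gives
\begin{equation}\label{eq:C}
dC=\frac{2(N-1+c)}NC\,dt-2Q\,dt+d\cM,\qquad Q=DD^\top+C\Sigma^{-1}C,
\end{equation}
where $d\cM$ is the sum of $N^{-1}\sum_i\sqrt{2C}\,dW^i(Y^i)^\top$ and its transpose. For symmetric $U$,
\begin{equation}\label{eq:qv}
\tr(U\,d\cM)\ \text{ has quadratic variation }\ \frac8N\tr(UCUC)\,dt .
\end{equation}
For a set $J$ of $j$ coordinates, let $C_J$ be the principal submatrix, and regard $C_J^{-1}$ as a $d\times d$ matrix by padding with zeros. Then
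\begin{equation}\label{eq:det}
d\log\det C_J=\frac{2j(N-2+c-j)}N\,dt-2\tr(C_J^{-1}Q)\,dt+\tr(C_J^{-1}d\cM).
\end{equation}
To see this, apply \eqref{eq:qv} to $U=C_J^{-1/2}EC_J^{-1/2}$, with $E$ running through an orthonormal basis of the symmetric $j\times j$ matrices. The It\^o correction is found to be $-\frac12\cdot\frac{j(j+1)}2\cdot\frac8N$. In the mean field case the corresponding identities are
\begin{equation}\label{eq:Cmf}
\dot C=2C-2Q,\qquad\frac{d}{dt}\log\det C=2d-2\tr(C^{-1}Q).
\end{equation}

\begin{lemma}\label{l:apriori}
Let Assumption \ref{a:1} hold, and let $c$ be a locally Lipschitz function on $\cO$ with $|c|\le\bar c$, possibly constant. Then \eqref{eq:N} has a unique strong solution, which stays in $\cO$ for all time. Put $\tau_R=\inf\{t:\rr(\mu_t)\ge R\}$. Then $\PP(\tau_R\le T)\to0$ as $R\to\infty$, uniformly in $N$, $g$, $c$ and the initial ensemble. Moreover, with a constant depending on $R$ and $\bar c$,
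\[
\E\sup_{t\le T\wedge\tau_R}|X_t^i|^8\lesssim\jb{X^i_0}^8 .
\]
Equation \eqref{eq:MF} has a unique global strong solution whenever $\rr(\rho_0)<\infty$. With constants depending on an upper bound for $\rr(\rho_0)$, it satisfies $\sup_{t\le T}\rr(\rho_t)\lesssim1$ and $\E\sup_{t\le T}|x_t|^8\lesssim\E\jb{x_0}^8$.
\end{lemma}

\begin{proof}
The coefficients are locally Lipschitz on $\cO$, so a unique solution exists up to the time $\lim_R\tau_R$. Let $\bar G=\int G\,d\mu_t$ and $v=\int|G-\bar G|^2d\mu_t$. Then
\begin{equation}\label{eq:bessel}
\tr(C^{-1}DD^\top)\le v\le2\Lip(G_0)^2\tr C+2M^2,\qquad|D|^2\le v\tr C .
\end{equation}
The first inequality is Bessel's, since the components of $C^{-1/2}(x-\bar X)$ are orthonormal in $L^2(\mu_t)$.

By \eqref{eq:C}, $e^{-2(1+\bar c)t}\tr C_t$ is a nonnegative local supermartingale. So $\tr C$ reaches a level $L$ before time $T$ with probability $O(1/L)$. Until it does, \eqref{eq:bessel} has two consequences, with bounds depending on $L$ but not on $N$ or $g$. First, the mean has drift $-D(\bar G-y)-C\Sigma^{-1}(\bar X-m)=O(\jb{\bar X})$ and bounded diffusion. Second, by \eqref{eq:qv} and \eqref{eq:det}, $\log\det C$ has bounded drift and diffusion. Hence the suprema of $|\bar X|$ and $|\log\det C|$, up to the minimum of that time and $T$, have bounded second moments. Since $|C^{-1}|\lesssim(\tr C)^{d-1}/\det C$, choosing first $L$ and then $R$ large proves the claim about $\tau_R$, and with it global existence. Before $\tau_R$, particle $i$ has drift $O(\jb{X^i})$ and bounded diffusion. The moment bound follows from the Burkholder--Davis--Gundy and Gronwall inequalities.

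For \eqref{eq:MF}, estimate \eqref{eq:lip} holds with $G$ in place of $G_0$, with a constant depending on $\Lip(g)$. Picard iteration in $L^2$ thus gives a unique solution for as long as $\rr(\rho_t)$ stays bounded. The argument above, with \eqref{eq:Cmf} and no martingale terms, bounds $\rr(\rho_t)$ on $[0,T]$ independently of $\Lip(g)$. The moment bound follows as before.
\end{proof}

\section{Multiscale Analysis On Bounded Time Intervals}\label{A:ms}

The perturbation of the drift is a two-particle interaction:
\begin{equation}\label{eq:F}
\begin{gathered}
b_G(x,\mu)-b_{G_0}(x,\mu)=-\int\bigl(x'-\bar x(\mu)\bigr)F(x',x)\,\mu(dx'),\\
F(x',x)=g(x')\cdot\bigl(G(x)-y\bigr)+G_0(x')\cdot g(x).
\end{gathered}
\end{equation}
On the diagonal put $H(x)=F(x,x)-\kappa=g(x)\cdot(2G_0(x)-y)+|g(x)|^2-\kappa$. By Lemma \ref{l:norm}(ii) on $\R^{2d}$ and (iii) on $\R^d$,
\begin{equation}\label{eq:FH}
\|F\|_{*,2}\lesssim\|g\|_*,\qquad\|H\|_{*,2}\lesssim\|g\|_*+\bigl\||g|^2-\kappa\bigr\|_* .
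\end{equation}

\begin{proof}[Proof of Theorem \ref{t:N}]
Let $\delta$ be the bracket on the right of \eqref{eq:Nbound}. Let $\tau$ be the minimum of $T$ and the times $\tau_R$ for $X$ and $\hat X$. By Lemma \ref{l:apriori} we can fix $R$, independently of $N,g,\kappa$, so that $\PP(\tau<T)\le p/2$.

The drift of $X^i$ equals the drift in \eqref{eq:eff}, evaluated at $X$, plus
\begin{equation}\label{eq:r}
r^i=-\frac1N\sum_{n\ne i}Y^nF(X^n,X^i)-\frac1NY^iH(X^i).
\end{equation}
For $n\ne i$ apply Lemma \ref{l:avg} with $Z=(X^n,X^i)$ and $a=Y^n$. Since $W^n$ and $W^i$ are independent, $S=\mathrm{diag}(C,C)$. Its coefficients are bounded before $\tau$ by \eqref{eq:C}, \eqref{eq:qv} and \eqref{eq:bessel}. We may take $\Theta$ to be a constant multiple of $\sup_{t\le\tau}(\jb{X^n_t}+\jb{X^i_t})$. For the last term of \eqref{eq:r} take $Z=X^i$, $a=Y^i$ and $S=C$. Minkowski's inequality, \eqref{eq:FH} and Lemma \ref{l:apriori} give
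\[
\Bigl(\E\sup_{t\le\tau}\Bigl|\int_0^tr^i_s\,ds\Bigr|^2\Bigr)^{1/2}\lesssim\delta\Bigl(\jb{X^i_0}^4+\frac1N\sum_n\jb{X_0^n}^4\Bigr).
\]
The average over $i$ of the square of the right side is $\lesssim\delta^2$.

Put $u(t)=N^{-1}\sum_i\E\sup_{s\le t\wedge\tau}|X^i_s-\hat X^i_s|^2$. We have $W_2(\mu_t,\hat\mu_t)^2\le N^{-1}\sum_i|X^i_t-\hat X^i_t|^2$, and $N^{-1}\sum_i\jb{\hat X_t^i}^2\le1+R+R^2$ before $\tau$. Subtract the two equations, and use \eqref{eq:lip} and Doob's inequality, to obtain
\[
u(t)\lesssim\delta^2+\int_0^tu(s)\,ds .
\]
Thus $u(T)\lesssim\delta^2$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mf}]
By Lemma \ref{l:apriori}, $\rr(\rho_t)$ and $\rr(\rho^0_t)$ are bounded on $[0,T]$, so no stopping is needed. Let $x'$ be an independent copy of the process $x$, and put $r_t=b_G(x_t,\rho_t)-b_{G_0}(x_t,\rho_t)$. By \eqref{eq:F}, $\int_0^tr_s\,ds$ is the conditional expectation, given the path of $x$, of
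\[
-\int_0^t\bigl(x'_s-\bar x(\rho_s)\bigr)F(x'_s,x_s)\,ds .
\]
Jensen's inequality and Lemma \ref{l:avg}, with $Z=(x',x)$, give $\E\sup_{t\le T}|\int_0^tr_s\,ds|^2\lesssim\|g\|_*^2$. Using \eqref{eq:lip}, Doob's inequality and Gronwall's inequality as above, we obtain
\begin{equation}\label{eq:stab}
\E\sup_{t\le T}|x_t-x^0_t|^2\lesssim\E|x_0-x_0^0|^2+\|g\|_*^2 .
\end{equation}
For later use we have allowed different initial conditions here. The constant depends on the law of $x_0^0$ only through an upper bound for $\rr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:corr}]
Let $\Pi$ be the orthogonal projection of $\R^N$ onto the complement of the vectors $(\ell(X^n))_n$ with $\ell$ affine. Its entries $\Pi_{nk}=\delta_{nk}-N^{-1}(1+Y^n\cdot C^{-1}Y^k)$ are smooth on $\cO$, its trace is $N-d-1$, and
\[
\hat\kappa_G=\frac1{N-d-1}\sum_{n,k}\Pi_{nk}\,G(X^n)\cdot G(X^k).
\]
Both $\hat\kappa_G$ and $\hat\kappa_{G_0}$ are locally Lipschitz. They are bounded uniformly in $g$, because $G$ and $G_0$ lie within a fixed distance of an affine map. So Lemma \ref{l:apriori} applies, and we define $\tau$ as in the proof of Theorem \ref{t:N}.

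The drift of $X^i$ equals that of the corrected sampler for $G_0$, evaluated at $X$, plus $r^i+N^{-1}(\hat\kappa_G-\hat\kappa_{G_0}-\kappa)Y^i$, with $r^i$ as in \eqref{eq:r}. Let $F^0,H^0$ denote $F,H$ with $y=0$. The value of the trace gives
\[
(N-d-1)(\hat\kappa_G-\hat\kappa_{G_0}-\kappa)=\sum_{n\ne k}\Pi_{nk}F^0(X^n,X^k)+\sum_n\Pi_{nn}H^0(X^n).
\]
Apply Lemma \ref{l:avg} to each term with $a=\Pi_{nk}Y^i$. Since $N$ is fixed and $\cO_R$ is compact, $\Theta$ can be taken constant. By \eqref{eq:FH}, the time integral of the whole remainder is $\lesssim\|g\|_*+\||g|^2-\kappa\|_*$ in $L^2$, uniformly on $[0,\tau]$. The coefficients of the corrected sampler for $G_0$ are Lipschitz on $\cO_R$, so we conclude as for Theorem \ref{t:N}.
\end{proof}

We also need an estimate at a single time.

\begin{lemma}\label{l:point}
Under Assumption \ref{a:1}, let $x_t$ solve \eqref{eq:MF} and let $f$ be continuous with $|f|_2<\infty$. For $0<t\le T$,
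\[
|\E f(x_t)|\lesssim t^{-1/2}\|f\|_{*,2},\qquad|D_g(\rho_t)|\lesssim t^{-1/2}\|g\|_* .
\]
\end{lemma}

\begin{proof}
Let $t_0=\max(t-1,0)$. For $t_0\le s<t$ put $S_s=(t-s)^{-1}\int_s^tC(\rho_r)\,dr$ and $v(s,\cdot)=P^{S_s}_{t-s}f$. Then $\partial_sv+C(\rho_s):\nabla^2v=0$, so It\^o's formula gives
\[
\E f(x_t)=\E v(t_0,x_{t_0})+\int_{t_0}^t\E\bigl[b_G(x_s,\rho_s)\cdot\nabla v(s,x_s)\bigr]\,ds .
\]
We have $|b_G(x,\rho_s)|\lesssim\jb{x}$ and $\E\jb{x_s}^3\lesssim1$. By Lemma \ref{l:norm}(i), the first term is therefore $\lesssim(t-t_0)^{-1/2}\|f\|_{*,2}$ and the second is $\lesssim\|f\|_{*,2}$. For the last claim write $D_g(\rho_t)=\E[x_tg(x_t)^\top]-\E x_t\,\E g(x_t)^\top$ and use Lemma \ref{l:norm}(iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
With $C=\frac12I$ the noise-free equation is $dx=-x\,dt+dW$, so $\pi_0$ is stationary. Write $C=C(\rho_t)$ and $D=D_G(\rho_t)=C+D_g(\rho_t)$. Both are bounded on $[0,T]$, uniformly in $\eps$. By Theorem \ref{t:mf} and Lemma \ref{l:point}, $C\to\frac12I$ uniformly on $[0,T]$, and $D\to\frac12I$ locally uniformly on $(0,T]$.

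Let $z$ be the first coordinate of $x_t/\eps$, and put $\psi(t)=\E e^{\mathrm iz}$. Then $\psi(0)=e^{-1/(4\eps^2)}$ and
\[
\dot\psi=-\frac{C_{11}}{\eps^2}\psi+\frac{\mathrm i}\eps\E[b_1e^{\mathrm iz}],\qquad b_1=-\bigl((D+C)x_t\bigr)_1-D_{11}\cos z-D_{12}\sin z .
\]
By Lemmas \ref{l:point} and \ref{l:norm}(iii), $\E[x_te^{\mathrm iz}]$ and $\E e^{2\mathrm iz}$ are $O(\eps t^{-1/2})$. Hence $\E[b_1e^{\mathrm iz}]\to-\frac14$, boundedly and locally uniformly on $(0,T]$. Variation of constants shows that $\psi/\eps$ is bounded and tends to $-\mathrm i/2$ for $t>0$. That is, $\eps^{-1}\E g(x_t)\to(0,-\frac12)$. The mean satisfies $\dot{\bar x}=-(D+C)\bar x-D\,\E g(x_t)$. So $\bar x/\eps$ converges to the solution of $\dot v=-v+(0,\frac14)$ with $v(0)=0$.
\end{proof}

\section{Long Time Analysis}\label{A:long}

\begin{proof}[Proof of Theorem \ref{t:unif}]
Put $\delta=\|g\|_*$, $t_k=kT_0$, $w(t)=W_2(\rho_t,\rho^0_t)$ and $u(t)=\E(1+|x_t|_B^2)^4$. We show by induction that, for suitable constants and $\delta\le\delta_0$,
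\begin{equation}\label{eq:ind}
u(t_k)\le\Lambda_1,\qquad w(t_k)\le\Lambda_2\delta\qquad(k\ge1).
\end{equation}
We choose $\Lambda_1$ first, then $\Lambda_2$, then $\delta_0$. For large $\Lambda_1$ and $\Lambda_2$, the case $k=1$ follows from Lemma \ref{l:apriori} and Theorem \ref{t:mf}.

Suppose \eqref{eq:ind} holds at $t_k$. If $\Lambda_2\delta_0$ is small then $w(t_k)\le\alpha$ and $\rr(\rho_{t_k})\le2R$. So $\rho_{t_k}$ satisfies Assumption \ref{a:1}, with a constant depending on $\Lambda_1$. Restart the equation at $t_k$. Theorem \ref{t:mf}, Lemma \ref{l:point} and \eqref{eq:stab} give, for $t\in(t_k,t_{k+1}]$,
\begin{equation}\label{eq:win}
W_2(\rho_t,\Phi_{t-t_k}\rho_{t_k})\le\Lambda_3\delta,\qquad|D_g(\rho_t)|\le\frac{\Lambda_3\delta}{\sqrt{t-t_k}},\qquad w(t)\le\Lambda_3(1+\Lambda_2)\delta .
\end{equation}
Here $\Lambda_3$ depends on $\Lambda_1$, but not on $\Lambda_2$ or $k$. Take $\Lambda_2\ge2\Lambda_3$. By Assumption \ref{a:2}(c),
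\[
w(t_{k+1})\le\Lambda_3\delta+\tfrac12\Lambda_2\delta\le\Lambda_2\delta .
\]

It remains to propagate the moment bound. For small $\delta_0$, \eqref{eq:win} gives $\rr(\rho_t)\le2R$ on the whole interval. Decompose
\[
b_G(x,\rho_t)=b_{G_0}(x,\rho^0_t)+\bigl[b_{G_0}(x,\rho_t)-b_{G_0}(x,\rho_t^0)\bigr]-D_g(\rho_t)(G(x)-y)-D_{G_0}(\rho_t)g(x).
\]
The two middle terms are $\lesssim(w(t)+|D_g(\rho_t)|)\jb{x}$. The last term and the diffusion matrix are bounded independently of $\Lambda_1$ and $\Lambda_2$. It\^o's formula, Assumption \ref{a:2}(b) and Young's inequality therefore give
\[
\dot u\le(-4\lambda+\omega(t))u+\Lambda_4,\qquad0\le\omega(t)\lesssim w(t)+|D_g(\rho_t)|,
\]
with $\Lambda_4$ independent of $\Lambda_1,\Lambda_2,k$. By \eqref{eq:win}, $\int_{t_k}^{t_{k+1}}\omega\le\min(1,\lambda T_0)$ if $\delta_0$ is small. Then $u(t_{k+1})\le e^{-3\lambda T_0}\Lambda_1+e\Lambda_4T_0$. This is at most $\Lambda_1$ if $\Lambda_1\ge e\Lambda_4T_0/(1-e^{-3\lambda T_0})$, a choice which can be made at the outset. This proves \eqref{eq:ind}. The theorem follows from the last bound in \eqref{eq:win}, together with Theorem \ref{t:mf} on $[0,T_0]$.
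\end{proof}

\begin{proof}[Proof of Proposition \ref{p:near}]
Let $\eta=|h(0)|+\Lip(h)\le1$. The evolution of the law in \eqref{eq:MF} commutes with affine changes of variable, which alter $W_2$ by bounded factors. So we may absorb $a$ in $y$ and assume that the posterior of the affine part is $\cN(0,I)$. Then $A^\top A+\Sigma^{-1}=I$ and
\[
b_{G_0}(x,\mu)=-Cx+f(x,\mu),\qquad f(x,\mu)=-D_h(\mu)\bigl(Ax+h(x)-y\bigr)-CA^\top h(x).
\]
Implied constants in this proof depend only on the original $A,a,y,m,\Sigma$.

\emph{Mean and covariance.} Let $v$ be a unit eigenvector of $C=C(\rho_t^0)$ with eigenvalue $\ell$. Then $|D_h^\top v|\lesssim\eta\sqrt{\ell\tr C}$. Since $D_{G_0}=CA^\top+D_h$, \eqref{eq:Cmf} gives
\[
v\cdot\dot Cv=2\ell\bigl(1-\ell+O(\eta\tr C)\bigr).
\]
The extreme eigenvalues are locally Lipschitz in time, and almost everywhere their derivatives have this form. As $\tr C\le d\lambda_1$, for small $\eta$ we obtain first $\limsup_t\lambda_1\le1+O(\eta)$ and then $\liminf_t\lambda_d\ge1-O(\eta)$. Hence for large $t$ we have $|f(x,\rho^0_t)|\lesssim\eta\jb{x}$ and $\dot{\bar x}=-C\bar x+O(\eta\jb{\bar x})$. It follows that
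\begin{equation}\label{eq:trap}
\limsup_{t\to\infty}\bigl(|C(\rho^0_t)-I|+|\bar x(\rho^0_t)|\bigr)\lesssim\eta .
\end{equation}
This gives (a) and (b) of Assumption \ref{a:2}. In the original variables, $B$ is the posterior covariance of the affine part.

\emph{Contraction.} Let $x,x'$ be noise-free solutions driven by the same Brownian motion, whose laws both satisfy $|C-I|+|\bar x|\le\theta\le\frac12$. Put $e=x-x'$ and $\xi=(x+x')/2$, and use primes for quantities attached to $x'$. Then
\[
\frac d{dt}\E|e|^2=-2\E\,e\cdot(Cx-C'x')+2\E\,e\cdot(f-f')+2|\sqrt C-\sqrt{C'}|^2 .
\]
We have $Cx-C'x'=\frac12(C+C')e+(C-C')\xi$ and $C-C'=\Cov(e,\xi)+\Cov(\xi,e)$. Consequently
\[
\E\,e\cdot(C-C')\xi=\tfrac12|C-C'|^2+\E e\cdot(C-C')\E\xi=\tfrac12|C-C'|^2+O(\theta)\E|e|^2 .
\]
Also $2|\sqrt C-\sqrt{C'}|^2\le|C-C'|^2$, since $C,C'\succeq\frac12I$. Finally $|D_h|\lesssim\eta$ and $|D_h-D_h'|^2\lesssim\eta^2\E|e|^2$, so that $\E|f-f'|^2\lesssim\eta^2\E|e|^2$. For small $\theta$ and $\eta$ we conclude that
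\[
\frac d{dt}\E|e|^2\le-\bigl(2-O(\theta+\eta)\bigr)\E|e|^2\le-\E|e|^2 .
\]

Fix such a $\theta$. By \eqref{eq:trap}, we may choose $\eta_0$ so that $\rho_t^0$ eventually satisfies $|C-I|+|\bar x|\le\theta/2$. Choose $\alpha$ so that all laws within distance $\alpha$ of such a law satisfy $|C-I|+|\bar x|<\theta$. Start from an optimal coupling of $\mu$ and $\rho_t^0$, where $W_2(\mu,\rho^0_t)\le\alpha$. By continuity the differential inequality persists, so
\[
W_2(\Phi_s\mu,\rho^0_{t+s})\le e^{-s/2}W_2(\mu,\rho^0_t)\qquad(s\ge0).
\]
Taking $T_0$ large and adjusting $\alpha$ gives (c) in the original variables. If $h=0$, apply the differential inequality to $\rho^0_t$ and the stationary solution $\pi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:crit}]
We write $C$ for $\hat C_t$, and use Appendix \ref{A:cov} with $G=G_0$ and $c=d+1-\kappa$.

(a) Let $J=\{1,\dots,j-1\}$, and for $i\ge j$ put $q_i=\det C_{J\cup\{i\}}/\det C_J$, with $\det C_\emptyset=1$. Let $v$ be the vector supported on $J\cup\{i\}$ with $v_i=1$ and $(Cv)_l=0$ for $l\in J$. Block inversion gives
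\[
(Cv)_i=v\cdot Cv=q_i,\qquad C^{-1}_{J\cup\{i\}}-C_J^{-1}=vv^\top/q_i .
\]
Subtract the two instances of \eqref{eq:det}, and use \eqref{eq:qv} and L\'evy's characterization. For a standard Brownian motion $\beta^i$ we obtain
\begin{equation}\label{eq:q}
d\log q_i=\gamma_j\,dt-2\,\frac{v\cdot Qv}{q_i}\,dt+\sqrt{8/N}\,d\beta^i .
\end{equation}
As $Q\succeq0$, this gives $\limsup_t t^{-1}\log q_i\le\gamma_j$ almost surely. The matrix $C-CC_J^{-1}C$ is positive semidefinite with trace $\sum_{i\ge j}q_i$, and it differs from $C$ by a matrix of rank $j-1$. Hence $\lambda_j(C)\le\sum_{i\ge j}q_i$, which proves (a).

(b) Take $i=j=d$, so that $q=q_d=1/(C^{-1})_{dd}$ and $\gamma_d\le0$. We may assume $R\ge1$. Let $\sigma$ be the least eigenvalue of $\Sigma^{-1}$, and put $\theta=1/(2R)$. Then $v\cdot Qv\ge\sigma|Cv|^2\ge\sigma q^2$. For $0<a\le\min(1,N\sigma\theta/4)$, \eqref{eq:q} shows that the drift of $q^a$ is at most
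\[
aq^a\Bigl(\frac{4a}N-2\sigma q\Bigr)\le\frac{4a^2}N-a\sigma\theta^2\mathbf 1_{\{q\ge\theta\}} .
\]
On $\cO_{2R}$ we have $q\ge\theta$, and on $\cO_R$ we have $q\le R$. Localizing, and using $q^a\ge0$, we find that for every starting point in $\cO_R$
\[
\frac1T\int_0^T\PP(\hat X_s\in\cO_{2R})\,ds\le\frac1{\sigma\theta^2}\Bigl(\frac{4a}N+\frac{R}{aT}\Bigr).
\]
With $a=T^{-1/2}$ and $T$ large, the right side is $O(T^{-1/2})$.

For fixed $T$, Theorem \ref{t:N} and Proposition \ref{p:ex}(a) show that $\sup_{s\le T}|X^\eps_s-\hat X_s|\to0$ in probability, uniformly over starting points in $\cO_R$. The compact set $\cO_R$ lies in the interior of $\cO_{2R}$. Therefore
\[
\limsup_{\eps\to0}\sup_{X_0\in\cO_R}\frac1T\int_0^T\PP(X^\eps_s\in\cO_R)\,ds=O(T^{-1/2}).
\]
For arbitrary $X_0\in\cO$ and $t\ge0$, apply the strong Markov property at the first visit to $\cO_R$ from time $t$ onwards. The expected time spent in $\cO_R$ during $[t,t+T]$ is then at most $T$ times the supremum just estimated. This proves the limit in (b). Integrating over $X_0$ with respect to $\nu_\eps$ gives the last assertion.

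(c) For affine $G_0$ we have $b_{G_0}(x,\mu)=-C(\mu)\nabla V_0(x)$. Direct differentiation, as in \cite{GNR}, gives
\[
\nabla_{x^i}\cdot C=\frac{d+1}N(x^i-\bar x),\qquad C\nabla_{x^i}\log\det C=\frac2N(x^i-\bar x).
\]
So the generator of \eqref{eq:eff} is $\varphi\mapsto\nu^{-1}\sum_i\nabla_{x^i}\cdot(\nu C\nabla_{x^i}\varphi)$, where $\nu$ also denotes the density in the statement.

Under $\pi_0^{\otimes N}$ the ensemble mean has law $\cN(m_*,B_*/N)$ and is independent of $NC$, which is Wishart with $n=N-1$ degrees of freedom. The Wishart density, proportional to $(\det S)^{(n-d-1)/2}\exp(-\frac12\tr(B_*^{-1}S))$, is integrable for real $n>d-1$ and has mean $nB_*$; see \cite[Chapters 2 and 3]{Mu}. Multiplication by $(\det C)^{-\kappa/2}$ replaces $n$ by $N-1-\kappa$. So $\nu$ is normalizable when $N>d+\kappa$. By exchangeability, each particle then has mean $m_*$ and covariance
\[
\frac1NB_*+\frac{N-1-\kappa}NB_*=\Bigl(1-\frac\kappa N\Bigr)B_* .
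\]

The diffusion is symmetric with respect to $\nu$ and does not explode, by Lemma \ref{l:apriori}, so $\nu$ is invariant. The complement of $\cO$ is an algebraic set of codimension $N-d\ge2$, so $\cO$ is connected. The coefficients are smooth and elliptic on $\cO$, so the transition probabilities have strictly positive densities. Doob's theorem \cite{KS} states that a Markov process with an invariant probability measure and mutually equivalent transition probabilities converges to that measure in total variation from every starting point. This proves (c).
\end{proof}

\end{document}
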